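# Recovering spatial group error and synchrony from stable feed-forward in controllable systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking controllers on Lie groups benefit from synchrony: the spatial group error does not move when the plant receives the reference input. In this paper, we show that the group can be recovered from stability alone. We consider any smooth controllable system with complete vector fields whose feed-forward error is globally stable, uniformly over references with end points in a compact set. Drift and dissipation are allowed, and no symmetry is assumed. We prove that the system is globally a cascade of three stages: a filter on a Euclidean space, a system that moves by isometries of a homogeneous Riemannian manifold, and a second filter with Euclidean fibres. The dimension of the middle stage is the least number of unit-modulus Floquet multipliers of a periodic trajectory. Both filters converge globally, at an exponential rate, along every periodic trajectory that attains this number. Neither filter can be omitted in general. For forward-complete control-affine systems and these periodic references, we obtain a drift-free spatial error and a low-gain gradient controller, whose convergence we analyse under persistent excitation.

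## 1 Introduction

The simplest way to make a machine follow a planned motion is to replay the input that generated the plan. Most tracking controllers contain such a feed-forward term, and the work left to feedback depends on what the error does when this term acts alone. If the error can grow, feedback must overpower it. If it cannot, a weak correction may be enough. Two causes of stable feed-forward are well known: symmetry and dissipation.

The role of symmetry is usually expressed through synchrony, the existence of an error that is constant under a common input. In Lageman et al. (2010), synchrony was used to design gradient observers on Lie groups. In Hampsey et al. (2023), the starting point of the present work, synchrony of the spatial error on $\mathbf{SE}(2)$ gave a gradient tracking controller for the unicycle, and the method was proposed for all left-invariant systems. In van Goor and Mahony (2025), a bracket-generating system was shown to have a finite-dimensional synchronous model exactly when it is induced by a Lie group action. This is the closest converse result we know, and it requires a smooth, exactly conserved error that determines the whole state. Cascade decompositions have been derived from a finite-dimensional Lie algebra (Krener, 1977) and from a given group action (Grizzle and Marcus, 1985; Welde et al., 2026).

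The role of dissipation is the subject of contraction theory and incremental stability (Lohmiller and Slotine, 1998; Angeli, 2002). Less is known when errors are only required not to grow. In Dafermos and Slemrod (1973) and Duvall and Sontag (2024), the limit sets of autonomous non-expansive systems were described. In Andrieu et al. (2020), local stabilisability was shown to imply global stabilisability for weakly contractive control systems. These results do not give the structure of the controlled system.

In this paper, we show how symmetry and dissipation together account for stable feed-forward. We assume that the vector fields are smooth and complete, that the system is controllable, and that feed-forward is globally stable, uniformly over references with end points in a compact set. We prove (Theorem 5.1) that the system has the form

$$\dot w=a_u(w),\qquad \dot z=z\cdot\Lambda_u(w),\qquad \dot y=b_u(w,z,y).$$

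Here $w\in\mathbb R^q$, the point $z$ lies in a homogeneous Riemannian manifold, $\Lambda_u(w)$ is an infinitesimal isometry, and $y\in\mathbb R^r$ is a fibre coordinate. The variables $w$ and $z$ are globally defined. The filters $w$ and $y$ forget their initial states along a class of periodic trajectories that we call settling, and every finite motion can be extended to such a trajectory.

This is a nonlinear counterpart of the splitting of a marginally stable matrix into a skew-symmetric part and a Hurwitz part. The nonlinear result can require a filter on each side of the group, but it never requires a second group stage. To our knowledge it is new even for systems that are non-expansive in a norm. We use it to extend the gradient design of Hampsey et al. (2023) to settling, persistently exciting references of forward-complete control-affine systems in this class (Theorem 6.2).

The proof extracts a group from a compact semigroup by means of an idempotent, as in the linear theory of de Leeuw and Glicksberg (1961). The quotient construction follows Sussmann's approach to realisation theory. The new steps show that the group accounts for every neutral direction of the linearisation (Lemma 4.2) and that it can be separated from the rest of the dynamics (Lemmas 4.4 and 4.5).

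## 2 Preliminaries

Manifolds are Hausdorff and second countable. The space $C(M,M)$ of continuous self-maps of $M$ carries the topology of uniform convergence on compact sets. Composition is continuous and is written by juxtaposition.

A connected Riemannian manifold $F$ is *homogeneous* if its isometries act transitively. The identity component $\mathbf G$ of the isometry group is then a Lie group acting transitively and properly. An isometry is determined by, and depends smoothly on, its value and derivative at one point (Kobayashi, 1972). We write the action on the right, as $z\cdot X$, and write $z\cdot\Lambda$ for the velocity generated by $\Lambda$ in the Lie algebra $\mathfrak g$.

A family of linear maps $A(t)$ is *persistently exciting* if, for some $\varepsilon,T'>0$, one has $\int_t^{t+T'}A^\top A\,ds\ge\varepsilon I$ for all $t\ge0$.

We use five known results.

**Compact semigroups** (Hofmann and Mostert, 1966). Let $\mathcal S$ be a compact topological semigroup. For $\tau\in\mathcal S$, the cluster points of the sequence $\tau^j$ form a group, whose identity is written $\tau^\omega$. There is an idempotent $e\in\mathcal S$ such that $e\mathcal Se$ is a group. If $\mathcal S$ has an identity, its invertible elements form a closed set.

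**Matrix semigroups** (Protasov and Voynov, 2017, Proposition 2 and Theorem 2). An irreducible semigroup of real matrices with bounded spectral radii is bounded. If all the spectral radii equal one, its nonsingular elements are orthogonal in a common basis.

**Centre manifold reduction** (Hirsch et al., 1977; Shilnikov et al., 1998, Chapter 5). Suppose that a smooth diffeomorphism $\sigma$ has a fixed point with $k$ multipliers on the unit circle and the others inside it. Then there are $C^3$ coordinates $(\xi,\eta)\in\mathbb R^k\times\mathbb R^{n-k}$, centred at that point, in which

$$\sigma(\xi,\eta)=(\sigma_c(\xi),\sigma_s(\xi,\eta)),\qquad \sigma_s(\xi,0)=0,\tag{1}$$

and the spectrum of $D\sigma_c(0)$ lies on the unit circle.

**Transitive groups** (Montgomery and Zippin, 1955; Hofmann and Kramer, 2015, Theorem B). Let $K$ be a closed subgroup of a locally compact group $G$. If $G/K$ is connected and locally contractible and $G$ acts faithfully on it, then $G$ is a Lie group.

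**Quotients** (Sussmann, 1975). Let an equivalence relation on a connected manifold have closed graph. Suppose that the complete smooth vector fields whose flows preserve it span every tangent space. Then the quotient is a smooth manifold and the projection is a submersion.

## 3 Problem Description

Consider the system

$$\dot x=f_u(x),\qquad x\in M,\quad u\in\mathbb U,\tag{2}$$

where $M$ is a connected $n$-manifold and $\mathbb U$ is any set. Let $d$ be the distance of a complete Riemannian metric on $M$. Inputs are piecewise constant, except for the feedback corrections of Section 6. A *reference* is a trajectory $x_d$ together with its input $u_d$. Let $S$ be the set of transition maps $x(0)\mapsto x(T)$, over all inputs and all $T\ge0$. The following assumptions hold throughout.

**(A1) Completeness:** Each $f_u$ is smooth and complete.

**(A2) Controllability:** For all $x,x'\in M$, some $\phi\in S$ has $\phi x=x'$.

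**(A3) Stable feed-forward:** For each compact $\Omega\subset M$ there is a continuous increasing function $\alpha_\Omega$, with $\alpha_\Omega(0)=0$, such that

$$d(\phi x,\phi x_d)\le\alpha_\Omega(d(x,x_d))$$

whenever $\phi\in S$, $x\in M$ and $x_d,\phi x_d\in\Omega$.

Assumption (A3) requires neither decay nor a Lipschitz bound. It holds if some continuous function $\mathcal L(x,x_d)\ge0$ vanishes exactly on the diagonal, is proper on each $M\times\Omega$, and does not increase under a common input. Indeed, on $M\times\Omega$ such a function lies between two class $\mathcal K_\infty$ functions of $d$. Examples are $\|XX_d^{-1}-I\|^2$ for the unicycle and $\|x-x_d\|$ for a system that is non-expansive in any norm. The problem is to determine the structure that (A1)–(A3) impose on (2).

A *loop* at $x$ is an element of $S$ that fixes $x$. Loops of positive duration are the period maps of periodic references, and the eigenvalues of their derivatives are the Floquet multipliers. By (A3), the fixed point of a loop is Lyapunov stable, so no multiplier lies outside the unit circle.

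Let $k$ be the least number of multipliers on the unit circle, counted with multiplicity, over all loops at all points. A loop or periodic reference that attains this number is called *settling*.

Controllability implies normal reachability (Sussmann, 1976): any $x$ can be steered to any $x'$ by an input for which the end point is a submersive function of the durations of the constant pieces. Hence there is a smooth *steering family* $\psi_t\in S$, defined for $t$ near $0\in\mathbb R^n$, such that $\psi_0x=x'$ and $t\mapsto\psi_tx$ is a local diffeomorphism.

Fix $x_0\in M$. By the implicit function theorem, near any point of $M$ there are smooth families $\psi^x,\chi^x\in S$ with

$$\psi^x(x_0)=x,\qquad\chi^x(x)=x_0.\tag{3}$$

Let $\bar S$ be the closure of $S$ in $C(M,M)$. Let $S_0$ and $\bar S_0$ consist of the elements of $S$ and $\bar S$ that fix $x_0$.

**Lemma 3.1.**

1. *For compact $\Omega\subset M$, the set $\{\phi\in\bar S:\phi x_0\in\Omega\}$ is compact. In particular, $\bar S$ is locally compact and $\bar S_0$ is compact.*
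2. *For $\phi\in\bar S$ and $x\in M$, there is a $\chi\in S$ such that $\chi\phi$ is a limit of elements of $S$ that send $x$ to $x_0$.*

*Proof.* Consider the maps in $S$ that send $x_0$ into a fixed compact neighbourhood of $\Omega$. By (A3) at $x_0$, they send any given $x$ into a compact set. By (A3) at $x$, they are then equicontinuous at $x$. The Arzelà–Ascoli theorem gives claim (1).

For claim (2), take $\phi_i\in S$ with $\phi_i\to\phi$. The maps $\chi^{\phi_ix}\phi_i$ send $x$ to $x_0$ and converge to $\chi^{\phi x}\phi$. ∎

## 4 Lie Group Structure

We first separate the neutral and dissipative parts of the linearised system.

**Lemma 4.1.** *There are smooth $S$-invariant subbundles $0=\mathcal V_0\subset\dots\subset\mathcal V_s=TM$ whose quotients $\mathcal V_i/\mathcal V_{i-1}$ are of two kinds, called neutral and dissipative, with the following properties.*

1. *The neutral quotients carry smooth $S$-invariant inner products, and their ranks add to $k$.*
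2. *A loop is settling if and only if its derivative has spectral radius less than one on each dissipative quotient.*

*Moreover, every finite piece of trajectory is the beginning of a settling periodic reference.*

*Proof.* Put the matrix semigroup $\Gamma=\{D\phi(x_0):\phi\in S_0\}$ in block triangular form with irreducible diagonal blocks. Each diagonal block is bounded over $\Gamma$, by the result on matrix semigroups. Call a block neutral if its spectral radius always equals one, and dissipative otherwise. The neutral blocks are orthogonal for suitable inner products.

Transport the flag and these inner products to $x$ by $D\psi(x_0)$, where $\psi\in S$ and $\psi x_0=x$. If $\psi'$ is another choice and $\chi\in S$ sends $x$ to $x_0$, then at $x_0$

$$(D\psi)^{-1}D\psi'=D(\chi\psi)^{-1}D(\chi\psi').\tag{4}$$

This matrix preserves the flag and the inner products. The transported structures are therefore well defined and $S$-invariant, and they are smooth by (3). Let $k'$ be the total neutral rank. Every loop has at least $k'$ multipliers on the unit circle.

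We now argue as in Protasov and Voynov (2017, Theorem 1). For each dissipative block, choose a loop with spectral radius less than one on that block, and let $\tau_j$ be the product of the $j$th powers of these loops. Since all diagonal blocks are bounded, the dissipative blocks of $D\tau_j(x_0)$ tend to zero.

Given a piece of trajectory from $x_0$ with transition map $\psi$, choose $\chi\in S$ such that $\chi\psi\in S_0$. For large $j$, the loop $\tau_j\chi\psi$ has exactly $k'$ multipliers on the unit circle. Hence $k'=k$, and all the claims follow because $x_0$ was arbitrary. ∎

Fix a settling loop $\sigma\in S_0$ and coordinates (1) at $x_0$. A multiplier on the unit circle does not usually rule out slow nonlinear decay. The next lemma shows that no such decay occurs in the neutral directions.

**Lemma 4.2.** *There are an idempotent $e\in\bar S_0$ and a connected, open, $\bar S_0$-invariant neighbourhood $U$ of $x_0$ such that $e\bar S_0e$ is a group and $e(\xi,\eta)=(\xi,0)$ on $U$. For every $\phi\in S_0$, the map $e\phi$ restricts to a $C^3$ diffeomorphism of $N_0=e(U)$.*

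*Proof.* Let $\mathcal W=\ker d\xi$. Choose $\lambda<\lambda_1<1$, suitable norms and a small coordinate box on which:

- $D\sigma$ has norm at most $\lambda$ on $\mathcal W$ and on each dissipative quotient;
- $|\sigma_s(\xi,\eta)|\le\lambda|\eta|$;
- $\|(D\sigma_c)^{-1}\|\le\lambda_1^{-1}$.

For any open $O\ni x_0$, the set $\{x:\bar S_0x\subset O\}$ is open, since $\bar S_0$ is compact. Its component through $x_0$ is $\bar S_0$-invariant. Let $U$ be such a component inside the box, and let $N_0$ be the component of $x_0$ in $U\cap\{\eta=0\}$.

We first construct an invariant volume. Over $U$, every vector in $\mathcal W$ tends to zero under iteration of $\sigma$, whereas classes in a neutral quotient keep their length. Thus $\mathcal W\cap\mathcal V_i=\mathcal W\cap\mathcal V_{i-1}$ for neutral $i$. Since $\mathcal W$ has rank $n-k$, a dimension count shows that $\mathcal W\cap\mathcal V_i$ maps onto $\mathcal V_i/\mathcal V_{i-1}$ for dissipative $i$.

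The flag induced on $TU/\mathcal W$ therefore has exactly the neutral quotients as its nonzero successive quotients. The product of their Euclidean densities is a continuous positive density

$$\mu=m(\xi,\eta)\,|d\xi|$$

on $TU/\mathcal W$. It is preserved by $\sigma$, because $\sigma$ preserves $\mathcal W$.

Lemma A.1, applied to $\sigma$ on $N_0$, shows that $\sigma^\omega$ is the identity on $N_0$. Replace $U$ by a smaller neighbourhood of the same kind whose projection $(\xi,\eta)\mapsto(\xi,0)$ lies in $N_0$. By (1), $\sigma^\omega(\xi,\eta)=(\xi,0)$ on $U$. Redefine $N_0=\sigma^\omega(U)=U\cap\{\eta=0\}$. The continuous function $m(\xi,\eta)/m(\xi,0)$ is invariant under $\sigma$, and hence under $\sigma^\omega$, so it equals one. Thus $m$ depends only on $\xi$.

We next show that every loop preserves this volume after projection. The inverse of $\sigma|_{N_0}$ is the restriction of a cluster point of $\sigma^j$, so backward orbits in $N_0$ stay in compact subsets of $N_0$. Let $v\in TN_0\cap\mathcal V_i$, with $i$ dissipative. Its backward iterates grow at most like $\lambda_1^{-j}$, while a nonzero class in $\mathcal V_i/\mathcal V_{i-1}$ would grow at least like $\lambda^{-j}$. Hence $v\in\mathcal V_{i-1}$. By a dimension count, the flag induced on $TN_0$ also has exactly the neutral quotients as its nonzero successive quotients.

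For $\phi\in S_0$ and $x\in N_0$, consider the map

$$T_xN_0\longrightarrow T_{\phi x}M/\mathcal W$$

induced by $D\phi$. It respects the two flags and is an isometry on each successive quotient, so it preserves $\mu$. Since $m$ depends only on $\xi$, the map $\sigma^\omega\phi:N_0\to N_0$ has Jacobian one.

Now consider the compact semigroup $\mathcal H=\{\sigma^\omega\phi|_{N_0}:\phi\in\bar S_0\}$, which contains the identity of $N_0$. By Lemma A.1, its elements with $\phi\in S_0$ are invertible in $\mathcal H$. For general $\phi\in\bar S_0$, Lemma 3.1 gives $\chi\in S_0$ such that $\chi\sigma^\omega\phi$ is a limit of loops. Then $(\sigma^\omega\chi)(\sigma^\omega\phi)$ is invertible in $\mathcal H$, and so is $\sigma^\omega\phi$. Therefore $\mathcal H$ is a group.

Finally, choose an idempotent $e$ in the compact semigroup $\sigma^\omega\bar S_0\sigma^\omega$ such that $e\bar S_0e$ is a group. Its restriction to $N_0$ is an idempotent of $\mathcal H$, and hence is the identity. So $e=e\sigma^\omega=\sigma^\omega$ on $U$. ∎

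Define

$$N=e(M),\qquad G_e=e\bar Se,\qquad K_e=e\bar S_0e,\qquad[\phi]=e\phi e,\qquad V=T_{x_0}N_0.$$

The set $N$ is the fixed set of $e$. It is closed and connected, and $N\cap U=N_0$. Note that $[\phi e\psi]=[\phi][\psi]$.

**Lemma 4.3.** *The semigroup $G_e$ is a Lie group acting transitively on $N$, with stabiliser $K_e$ at $x_0$. Each element of $K_e$, as a map of $N_0$, is differentiable at $x_0$ and is determined by this derivative. These derivatives preserve an inner product on $V$.*

*Proof.* Given $g\in G_e$, choose $\chi\in S$ with $\chi gx_0=x_0$. Then $[\chi]g$ lies in the group $K_e$, so $g$ has a left inverse. Hence $G_e$ is a group. It is closed in $\bar S$, so it is locally compact, and inversion is then continuous (Ellis, 1957).

The action on $N$ is faithful because $g=ge$, and transitive by (A2). The orbit map is proper by Lemma 3.1, so $N$ is homeomorphic to $G_e/K_e$. It is locally Euclidean because it is homogeneous and contains the open subset $N_0$. Thus $G_e$ is a Lie group. Since $K_e$ is compact, $G_e/K_e$ has an invariant Riemannian metric, and the isotropy representation is faithful and orthogonal.

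It remains to show that the inclusion $\iota:N_0\to G_e/K_e$ is a $C^1$ diffeomorphism near $x_0$. We use the classical device of smoothing by averaging. Take a steering family from $x_0$ to $x_0$ and set $g_t=[\psi_t]$. Restrict it to $k$ parameters so that $t\mapsto g_tx_0$ is a local diffeomorphism into $N_0$. Near $x_0$, the equation $g_tx=x'$ has a solution $t(x',x)$ that is $C^3$ in the coordinates of $N_0$.

Let $\zeta$ be a chart of $G_e/K_e$ at $x_0$, and let $\beta\ge0$ be a smooth function of unit integral supported near $0$. Define

$$\zeta_\beta(x)=\int\beta(t)\,\zeta(g_tx)\,dt=\int\beta(t(x',x))\,\bigl|\det\partial_{x'}t(x',x)\bigr|\,\zeta(x')\,dx'.$$

The element $g_t$ depends continuously on $t$. Hence the first expression is smooth on $G_e/K_e$, and it is $C^1$-close to $\zeta\circ g_0$ when the support of $\beta$ is small. It is therefore a chart of $G_e/K_e$. The second expression is $C^1$ on $N_0$, so $\iota$ is $C^1$ near $x_0$.

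For small $t$, the map $g_t$ is a local diffeomorphism at $x_0$ for both differentiable structures, and it commutes with $\iota$. So $\iota$ has constant rank near $x_0$. An injective map of constant rank between $k$-manifolds is a local diffeomorphism. ∎

The group acts on $N$, but transition maps need not preserve $N$. The key step is to show that they nevertheless move $ex$ by a group element that is constant along every transported copy of $N$.

**Lemma 4.4.** *There is a continuous map $c:\bar S\times M\to G_e$ such that, for all $\phi,\psi\in\bar S$ and $x\in M$,*

$$c(\phi\psi,x)=c(\phi,\psi x)\,c(\psi,x),\qquad e\phi x=c(\phi,x)\,ex,\tag{5}$$

*and $c(\phi,\cdot)$ is constant on $\psi(N)$.*

*Proof.* Let $\mathcal A$ be the linear span of $\Gamma$. It is a matrix algebra containing the identity, so it contains the inverses of its invertible elements. Let $\mathcal R\subset\mathcal A$ be the ideal of matrices with zero diagonal blocks, all of which are nilpotent.

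The matrix $\Pi=De(x_0)$ is the spectral projection of $D\sigma(x_0)$ onto $V$. It is a polynomial in $D\sigma(x_0)$, so it belongs to $\mathcal A$. Its neutral diagonal blocks are identities and its dissipative ones are zero.

Regard $\Pi\mathcal A\Pi$ as an algebra of operators on $V$. It is spanned by the derivatives $D[\phi](x_0)$ with $\phi\in S_0$. These are orthogonal by Lemma 4.3, so the algebra is closed under transposition. If $Z\in\Pi\mathcal R\Pi$, then $Z^\top Z$ is both symmetric and nilpotent, so $Z=0$. In particular, $\Pi A(I-\Pi)A'\Pi=0$ for all $A,A'\in\mathcal A$. Hence

$$\rho(A)=\Pi A\Pi\quad\text{satisfies}\quad\rho(AA')=\rho(A)\rho(A').$$

Let $\psi,\psi'\in S$ both send $x_0$ to $x$, and define the continuous function

$$\Delta(\phi)=[\phi\psi]^{-1}[\phi\psi'],\qquad\phi\in\bar S.$$

If $\phi\in S$ sends $x$ to $x_0$, then $\Delta(\phi)\in K_e$. By (4) and multiplicativity of $\rho$, its derivative at $x_0$ is $\rho((D\psi)^{-1}D\psi')$, which does not depend on $\phi$. By Lemma 4.3, $\Delta$ takes a single value $\Delta_0$ on all such maps.

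For arbitrary $\phi\in\bar S$, Lemma 3.1 gives $\chi\in S$ such that $\chi e\phi$ is a limit of such maps. The factor $[\chi]$ cancels in $\Delta(\chi e\phi)$, so $\Delta(\phi)=\Delta(\chi e\phi)=\Delta_0$. The equality $\Delta(\phi)=\Delta(\mathrm{id})$ says that

$$c(\phi,\psi x_0):=[\phi\psi][\psi]^{-1}\tag{6}$$

depends on $\psi\in S$ only through $\psi x_0$.

The map $c$ is continuous by (3), so (6) extends to all $\psi\in\bar S$. Both identities in (5) follow directly from (6). Finally, replacing $\psi$ by $\psi g$, with $g\in G_e$, leaves the right side of (6) unchanged, and the points $\psi gx_0$ fill $\psi(N)$. ∎

Let $\langle S\rangle$ be the group of diffeomorphisms generated by $S$. Define

$$x\sim x'\iff c(\phi,\theta x)=c(\phi,\theta x')\quad\text{for all }\phi\in S,\ \theta\in\langle S\rangle.$$

This equivalence relation is closed and $\langle S\rangle$-invariant.

**Lemma 4.5.** *The set $N$ lies in a single class of $\sim$.*

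*Proof.* Call a locally defined $C^1$ vector field *admissible* if every function $c(\phi,\cdot)$, $\phi\in S$, is constant along its integral curves. Let $\mathcal D_x$ be the span at $x$ of the admissible fields. By (5), elements of $S$ push admissible fields forward to admissible fields. By (A2), $\mathcal D$ therefore has constant rank, and so it is invariant under $\langle S\rangle$.

A $C^1$ curve tangent to $\mathcal D$ locally solves $\dot x=\sum_i\beta_i(t)Y_i(x)$, with admissible $Y_i$ and continuous $\beta_i$. It is thus a limit of concatenated integral curves of the fields $\pm Y_i$. By continuity, each $c(\phi,\cdot)$ is constant along it.

Restrict a steering family from $x_0$ to $x_0$ to $n-k$ parameters, so that $(t,x)\mapsto\psi_tx$ is a local diffeomorphism from $\mathbb R^{n-k}\times N_0$ to $M$ at $(0,x_0)$. By Lemma 4.4, the images of the coordinate fields of $N_0$ are admissible. So $\psi_0(N_1)$ is tangent to $\mathcal D$ for some connected open neighbourhood $N_1$ of $x_0$ in $N_0$. The same is then true of $\theta(N_1)$ for every $\theta\in\langle S\rangle$. Hence $N_1$ lies in one class.

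Since $\sim$ is closed, it is preserved by $\bar S$. Each set $gN_1$, with $g\in G_e$, therefore lies in one class. These sets form an open cover of the connected space $N$. ∎

## 5 Cascade Structure and Spatial Error

We can now prove the main result.

**Theorem 5.1.** *Let the system (2) satisfy (A1)–(A3). There are a homogeneous Riemannian manifold $F$ of dimension $k$ and a smooth fibre bundle*

$$\pi=(w,z):M\to\mathbb R^q\times F,$$

*with fibre $\mathbb R^r$ and $q+k+r=n$, such that every trajectory satisfies*

$$\dot w=a_u(w),\qquad\dot z=z\cdot\Lambda_u(w),\tag{7}$$

*for smooth maps $a_u:\mathbb R^q\to\mathbb R^q$ and $\Lambda_u:\mathbb R^q\to\mathfrak g$.*

*Given a reference, let $X_d(t)\in\mathbf G$ solve $\dot X_d=X_d\Lambda_{u_d}(w_d)$. Define the spatial error $E=z\cdot X_d^{-1}$ and the constant $E_\star=z_d\cdot X_d^{-1}$. Then:*

1. *For every reference and every input,*
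$$\dot E=E\cdot\operatorname{Ad}_{X_d}\bigl(\Lambda_u(w)-\Lambda_{u_d}(w_d)\bigr).\tag{8}$$
*In particular, $E$ is constant if $u=u_d$ and $w(0)=w_d(0)$.*
2. *If the reference is periodic and settling and $u=u_d$, then for every initial state $w-w_d\to0$ and $E$ tends to a limit $E_\infty$, both exponentially.*
3. *In the situation of claim (2), $d(x,x_d)\to0$ if and only if $E_\infty=E_\star$, and the convergence is then exponential. This includes every initial state with $\pi(x(0))=\pi(x_d(0))$.*

*Proof.* We begin by constructing two quotients. Write $x\approx x'$ if $x\sim x'$ and $ex=ex'$. This relation is closed. By (5), for $\phi\in S$ one has $x\approx x'$ if and only if $\phi x\approx\phi x'$, so it is $\langle S\rangle$-invariant.

The complete fields $\theta_*f_u$, with $\theta\in\langle S\rangle$, have flows that preserve both relations. They span each tangent space by normal reachability. Hence $P=M/{\approx}$ and $Q=M/{\sim}$ are manifolds, the projections

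$$M\xrightarrow{\ \pi\ }P\longrightarrow Q$$

are submersions, and the flows of the system descend smoothly to both. Let $p_0$ and $w_0$ be the images of $x_0$. Let $F\subset P$ be the fibre over $w_0$, and let $Y=\pi^{-1}(p_0)$.

Transition maps carry fibres diffeomorphically onto fibres. Letting $x$ in $\psi^x$ run over a local section therefore gives a local trivialisation of either projection. Thus $M\to P$ and $P\to Q$ are fibre bundles, with fibres $Y$ and $F$.

Next, we put a metric on $F$. The map $e$ descends to a continuous map $\bar e:P\to N$, which is injective on $F$ by the definition of $\approx$. By Lemma 4.5, $\pi(N)\subset F$, and $\bar e\pi$ is the identity on $N$. So $\bar e|_F$ is a homeomorphism onto $N$ with inverse $\pi|_N$. In particular, $F$ is connected and has dimension $k$. Since $e$ is $C^1$ near $x_0$, the map $\bar e$ is $C^1$ near $p_0$, and $D\pi$ identifies $V$ with $T_{p_0}F$.

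If $\phi\in S$ fixes $p_0$, then $\bar e$ conjugates its action on $F$ to that of $[\phi]\in K_e$ on $N$. It therefore preserves the inner product on $T_{p_0}F$ given by Lemma 4.3. Transporting this inner product as in (4) gives a smooth $S$-invariant Riemannian metric on the fibres of $P\to Q$. An element of $S$ that sends $p_0$ to another point of $F$ restricts to an isometry of $F$. So $F$ is homogeneous by (A2).

We now identify $Q$ and $Y$. The space $T_{w_0}Q$ is a quotient of $T_{x_0}M/V$. The space $T_{x_0}Y$ is $D\sigma$-invariant and meets $V$ only in zero. Hence $D\sigma$ has spectral radius less than one on both. The iterates of $\sigma$ are relatively compact on $Y$ by restriction, and on $Q$ by composition with local sections.

The manifold $Q$ is connected because $M$ is. To see that $Y$ is connected, use Lemma 3.1 to find loops converging to $\chi e$ for some $\chi\in S_0$. This limit maps all of $Y$ to $x_0$. The images of any $y\in Y$ therefore eventually lie in the component of $x_0$. Each loop is a diffeomorphism of $Y$ that preserves this component, so $y$ lies in it too. Lemma A.2 now gives $Q\cong\mathbb R^q$ and $Y\cong\mathbb R^r$.

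The local trivialisations of $P\to Q$ constructed above are isometric on fibres. The structure group is thus the isometry group of $F$. Since the base is contractible, there is a global trivialisation $P\cong\mathbb R^q\times F$ that is isometric on fibres. In it, the flow of $f_u$ has the form

$$(w,z)\mapsto(\phi_tw,\ z\cdot X(t,w)),\qquad X(0,w)=I,$$

with $X$ smooth. Differentiating at $t=0$ gives (7). Differentiating $E=z\cdot X_d^{-1}$ then gives (8), which proves claim (1).

To prove claim (2), let $\tau$ be the period map of any settling reference, with period $T$. By (7), its derivative at $x_d(0)$ is block triangular, with blocks for $w$, for $z$ and for the fibre of $\pi$. The $z$ block is orthogonal and has size $k$, so the other two have spectral radius less than one. Lemma 3.1 holds at any base point. Lemma A.2 therefore applies to $\tau$ both on $\mathbb R^q$ and on the fibre $Y_d$ through $x_d(0)$. In particular, $w-w_d\to0$ exponentially.

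By (A3), $x(t)$ is bounded. Since $X_d$ acts isometrically, (8) gives

$$|\dot E|=\bigl|z\cdot(\Lambda_{u_d}(w)-\Lambda_{u_d}(w_d))\bigr|\le L\,|w-w_d|$$

for some constant $L$. The manifold $F$ is complete, so $E$ converges exponentially.

To prove claim (3), note that $d_F(z,z_d)=d_F(E,E_\star)$, which gives necessity. Conversely, if $E_\infty=E_\star$, then $\pi(x)$ approaches $\pi(x_d)$ exponentially. The limit set of the bounded sequence $x(jT)$ is compact, lies in $Y_d$, and is mapped onto itself by $\tau$. By Lemma A.2 it is $\{x_d(0)\}$.

In bundle coordinates $(p,y)$ centred at $x_d(0)$, and in a suitable norm, one eventually has

$$|y_{j+1}|\le\lambda|y_j|+L|p_j|,\qquad\lambda<1.$$

Since $p_j$ decays exponentially, so does $y_j$. ∎

**Corollary 5.2.** *Let the system (2) satisfy (A1)–(A3).*

1. *If $k=0$, feed-forward alone makes every state converge exponentially to any settling periodic reference. If $k>0$, no bounded reference is even locally attractive under feed-forward.*
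2. *Suppose that $M$ is compact, or that the flows preserve a smooth positive volume density, or that the family $\{f_u\}$ is closed under change of sign. Then $M=F$ and every $f_u$ is an infinitesimal isometry.*
3. *The manifold $M$ is homotopy equivalent to a homogeneous space of a compact connected Lie group. In particular, $\pi_1(M)$ has an abelian subgroup of finite index.*

*Proof.* If $k=0$, then $F$ is a point and $E_\infty=E_\star$. If $k>0$, there are states arbitrarily near $x_d(0)$ with the same $w$ and a different $z$. For these, $d_F(z,z_d)$ is a positive constant. This proves claim (1).

If $M$ is compact, then so are the base and the fibres of $\pi$, and $q=r=0$. In the other two cases of claim (2), all multipliers of all loops have modulus one, so $k=n$.

For claim (3), $M$ is homotopy equivalent to $F$. The stabiliser $\mathbf K$ of a point of $F$ lies in a maximal compact subgroup $\mathbf L$ of $\mathbf G$. By the Cartan–Iwasawa–Malcev theorem, $\mathbf L$ is connected and $\mathbf G/\mathbf L$ is a Euclidean space. So $F$ is homotopy equivalent to $\mathbf L/\mathbf K$. The image of the abelian group $\pi_1(\mathbf L)$ has finite index in $\pi_1(\mathbf L/\mathbf K)$. ∎

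## 6 Constructive Lyapunov Control

In this section, $\mathbb U=\mathbb R^m$ and $f_u=f_0+\sum_iu_if_i$. In addition to (A1)–(A3), we assume forward completeness: solutions exist for all positive time under bounded piecewise continuous inputs. The transition maps of these inputs belong to $\bar S$, by approximation. The maps $a_u$ and $\Lambda_u$ are affine in $u$, with input coefficients $a_i$ and $\Lambda_i$.

Fix a settling reference of period $T$, with period map $\tau$, and set $\tilde u=u-u_d$. The error (8) still drifts while the first filter settles. To remove this drift, let $\hat E(t,x)$ be the limit of $E$ along the trajectory that starts from $x$ at time $t$ with input $u_d$.

**Lemma 6.1.** *The error $\hat E$ has the form $z\cdot H(t,w)$, with $H(t,w_d(t))=X_d(t)^{-1}$. Along every trajectory,*

$$\dot{\hat E}=\hat E\cdot B(t,w)\tilde u,\tag{9}$$

*for linear maps $B(t,w):\mathbb R^m\to\mathfrak g$. On compact sets of $w$, both $H$ and $B$ are bounded and Lipschitz in $w$, uniformly in $t$.*

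*Proof.* Under feed-forward from time $t$, one has $E(s)=z(t)\cdot Z(s)$, where

$$\dot Z=Z\operatorname{Ad}_{X_d}\bigl(\Lambda_{u_d}(w(s))-\Lambda_{u_d}(w_d(s))\bigr),\qquad Z(t)=X_d(t)^{-1}.$$

The curve $X_d$ stays in a compact set, because $E_\star\cdot X_d=z_d$ is bounded and the action is proper.

The periodic solution $w_d$ is globally attracting, and its linearisation is exponentially stable. Hence $w(s)-w_d(s)$ and its first two derivatives with respect to $w(t)$ decay exponentially in $s-t$. The decay is uniform in $t$ and on compact sets of $w(t)$. By Grönwall's inequality, $Z(s)$ converges in $C^2$ to a limit $H(t,w)$, with the same uniformity.

By its definition, $\hat E$ is constant along feed-forward trajectories. It is therefore piecewise $C^1$ in $t$, and its derivative along any trajectory is $\sum_i\tilde u_i\,D_x\hat E[f_i]$. This is (9), with columns

$$B_i=\operatorname{Ad}_{H^{-1}}\Lambda_i(w)+H^{-1}D_wH[a_i(w)].\qquad∎$$

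Let $A(t,w,\hat E):T_{\hat E}F\to\mathbb R^m$ be the adjoint of $\tilde u\mapsto\hat E\cdot B(t,w)\tilde u$. The projected gradient design of Hampsey et al. (2023) can now be applied.

**Theorem 6.2.** *Under the assumptions of this section, let $\mathcal L:F\to[0,\infty)$ be smooth and proper, with $E_\star$ as its only zero. Define*

$$\tilde u=-\gamma\,A(t,w,\hat E)\,\nabla\mathcal L(\hat E).\tag{10}$$

*Suppose that $t\mapsto A(t,w_d(t),E')$ is persistently exciting for each $E'\in F$. Then, for each compact set of initial states and all sufficiently small $\gamma>0$:*

1. *The function $\mathcal L(\hat E)$ is non-increasing, $\hat E$ approaches the critical set of $\mathcal L$, and $\tilde u\to0$.*
2. *If $\hat E\to E_\star$, then $d(x,x_d)\to0$. This holds whenever the sublevel set $\{\mathcal L\le\mathcal L(\hat E(0))\}$ contains no other critical point.*

*Proof.* By (9) and (10),

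$$\dot{\mathcal L}=-\gamma^{-1}|\tilde u|^2.$$

So $\hat E$ stays in a compact set that does not depend on $\gamma$.

Choose a closed ball $W\subset\mathbb R^q$ whose interior contains $w_d(0)$ and all the initial values of $w$. Some power $\tau^j$ maps $W$ into its interior. This remains true for all sufficiently small input perturbations, with the intermediate states in the interior of a fixed compact set $W'$. While $w\in W'$, the law (10) gives $|\tilde u|\le L\gamma$ for a constant $L$. Thus, for small $\gamma$, $w$ never leaves $W'$ and the solution exists for all time.

Now $\tilde u$ is square integrable, so $\int_t^{t+T'}|\tilde u|\,ds\to0$ for every $T'$. The transition maps of the applied input over successive periods therefore converge to $\tau$ uniformly on compact sets. The limit set of $w(jT)$ is compact and is mapped onto itself by $\tau$. By Lemma A.2, $w-w_d\to0$.

Suppose that $\hat E(t_i)\to E'$ with $t_i\to\infty$. By (9), the convergence is uniform on the intervals $[t_i,t_i+T']$. By (10) and Lemma 6.1,

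$$\int_{t_i}^{t_i+T'}\bigl|A(s,w_d(s),E')\nabla\mathcal L(E')\bigr|^2ds\to0.$$

Persistent excitation gives $\nabla\mathcal L(E')=0$. Hence $\nabla\mathcal L(\hat E)\to0$ and $\tilde u\to0$, which establishes claim (1).

For claim (2), Lemma 6.1 shows that $\pi(x)$ approaches $\pi(x_d)$. Consider a second trajectory $x'$ with the same input and the same image under $\pi$. In the bundle coordinates used for Theorem 5.1, its samples satisfy $|y_{j+1}|\le\lambda|y_j|+\delta_j$ while $y_j$ is small, where $\delta_j\to0$. Starting it from $y_j=0$ at a sufficiently late period makes it converge to $x_d$.

Lemma 3.1, applied at the starting point of $x'$, now shows that $x$ is bounded. The limit set of $x(jT)$ is thus a compact subset of $Y_d$ that $\tau$ maps onto itself. By Lemma A.2 it is $\{x_d(0)\}$. ∎

## 7 Examples

### 7.1 The unicycle

For the kinematic unicycle, $q=r=0$ and $F=\mathbf{SE}(2)$ with a right-invariant metric. Taking $X_d$ to be the desired pose gives $E=\hat E=XX_d^{-1}$. With $\mathcal L=\frac12\|E-I\|^2$ in the Frobenius norm, the law (10) is that of Hampsey et al. (2023), up to the gain.

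If two disjoint closed discs are removed from the plane, the fundamental group of the pose space contains a free group of rank two. By Corollary 5.2, no system on this space, or on its product with a Euclidean space of controller states, satisfies (A1)–(A3). No smooth inner loop with such states can therefore provide completeness, controllability and stable feed-forward together.

### 7.2 Both filters are needed

Consider the fully actuated system on $\mathbb R^3$ given by

$$\dot w=-w+u_1,\qquad\dot z=\sin w+u_2,\qquad\dot y=-y+\sin z+u_3.$$

It is complete and controllable. The differences between two trajectories with a common input satisfy

$$|\tilde w(t)|=e^{-t}|\tilde w(0)|,\qquad|\tilde z(t)|\le|\tilde z(0)|+|\tilde w(0)|,\qquad|\tilde y(t)|\le|\tilde y(0)|+\sup|\tilde z|,$$

so (A3) holds. The Jacobian of the vector field is

$$J=\begin{pmatrix}-1&0&0\\ \cos w&0&0\\0&\cos z&-1\end{pmatrix},$$

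and hence $k=1$.

A decomposition with $q=0$ would provide a nonzero one-form $\nu$ invariant under every $f_u$, namely the pull-back of arc length on $F$. A decomposition with $r=0$ would provide a nonzero invariant vector field $v$. The differences $f_u-f_{u'}$ generate all translations, so $\nu$ and $v$ would have constant coefficients. Invariance would then require $\nu J=0$ or $Jv=0$ for all $(w,z)$, and these equations have only the zero solution. Thus every decomposition has $q=r=1$.

The Lie algebra of this system contains $\cos w\,\partial_z$ and $\cos z\,\partial_y$. Their repeated brackets involve all powers of $\cos w$, so it is infinite-dimensional. The system therefore has no synchronous model in the sense of van Goor and Mahony (2025).

### 7.3 Discussion

The cascade (7) holds for all inputs, but decay of the filters needs a condition on the reference. For example, take $\dot x=-h(x)+u$ on $\mathbb R$, where $h$ is smooth, Lipschitz, non-decreasing, nonconstant and zero on an interval. This system satisfies (A1)–(A3) with $k=0$, yet rest points inside the interval attract no other state.

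We have proved decay only along settling periodic references. Theorem 5.1 gives a necessary structure, and we do not claim that every cascade of this form satisfies (A3). The proof also gives no algorithm for finding the coordinates, and computing them from the vector fields remains open.

## 8 Conclusion

For smooth, complete, controllable systems, stable feed-forward in the sense of (A3) forces a cascade of a filter, a homogeneous space and a second filter. The part of the state that no reference can make the system forget moves by isometries, and its dimension can be read from Floquet multipliers. A spatial group error is therefore available even when no symmetry is known in advance. For forward-complete control-affine systems and settling periodic references, this error can be made drift-free and used in a low-gain gradient controller under persistent excitation.

## APPENDIX

**Lemma A.1.** *Let $Z$ be a connected $C^1$ manifold with a continuous positive volume density. Let $\tau:Z\to Z$ be a $C^1$ map with Jacobian one whose iterates are relatively compact in $C(Z,Z)$. Then $\tau^\omega$ is the identity. In particular, $\tau$ has an inverse in the closure of its iterates.*

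*Proof.* Let $\mathcal T$ be the closure of $\{\tau^j:j\ge0\}$, and let $R$ be the fixed set of $\tau^\omega$. This set is nonempty, closed and invariant under $\mathcal T$. The map $\tau$ is injective on $R$, because $\tau\tau^\omega$ belongs to the group of cluster points. Every recurrent point is fixed by some element of that group, and so it lies in $R$.

Let $z\in R$. The local diffeomorphism $\tau$ is injective on the compact set $\mathcal Tz$, and hence on a relatively compact open neighbourhood $O$ of this set. The set $O'=\{x:\mathcal Tx\subset O\}$ is open, forward invariant and of finite volume, and it contains $z$. On $O'$, the map $\tau$ is injective and preserves volume. By Poincaré's recurrence theorem, recurrent points are dense in $O'$, so $O'\subset R$. Thus $R$ is open as well as closed, and $R=Z$. ∎

**Lemma A.2.** *Let $\tau$ be a smooth diffeomorphism of a connected manifold $Z$ whose forward iterates are relatively compact in $C(Z,Z)$. Suppose that $\tau z_0=z_0$ and that $D\tau(z_0)$ has spectral radius less than one. Then $\tau^j\to z_0$ exponentially, uniformly on compact sets, and $Z$ is diffeomorphic to a Euclidean space. The only nonempty compact set that $\tau$ maps onto itself is $\{z_0\}$.*

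*Proof.* The image of $\tau^\omega$ is connected and equals its fixed set. It meets the open basin of $z_0$ only at $z_0$, so it is $\{z_0\}$. Every orbit therefore enters the basin, which is thus all of $Z$. Convergence to a hyperbolic sink is exponential and uniform on compact subsets of its basin. The basin is diffeomorphic to a Euclidean space by the global stable manifold theorem. The last claim follows from uniform convergence. ∎
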